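\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\s}{\mathfrak{S}}
\newcommand{\Sum}{\mathsf{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Tfb}{T_{\mathrm{fb}}}
\newcommand{\Tbl}{T_{\mathrm{bl}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{prob}{Problem}[section]

\title{The Price of Ignoring Measurement Outcomes\\ in Quantum Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a quantum Markov decision process in which every action and measurement is always available. Ying and Ying proved that if an invariant subspace can be reached almost surely from all initial states, then a short periodic scheduler that ignores all measurement outcomes also reaches it. We determine how much time such schedulers lose. Fix the codimension $n$ of the target, and suppose that the optimal expected reaching time is at most $T$. The best scheduler that ignores outcomes then needs time $\Theta(T^{\lfloor(4n-1)/3\rfloor})$ in the worst case, with constants depending only on $n$. For classical processes the exponent is $n$, so the two first differ at $n=4$. For $n\ge3$ we also find the exact order of the worst-case time for every sufficiently large bound on the period. It is $T^{2n-1}$ when the bound is a constant.
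\end{abstract}

\section{Introduction}

Quantum Markov decision processes (qMDPs) were proposed by Ying and Ying \cite{YY} as a model of nondeterministic and concurrent quantum programs. At each step a scheduler chooses a super-operator or a measurement. It cannot inspect the quantum state, but it may base its choice on the outcomes of earlier measurements. The basic task is to drive the system into an invariant subspace $B$, which may for example represent termination.

Many reachability problems for qMDPs are undecidable. An important exception is whether one scheduler reaches $B$ with probability $1$ from all initial states. By \cite[Theorems 3.6 and 3.7]{YY}, this is so exactly when $B^\perp$ contains no non-zero invariant subspace. It is then enough to repeat a fixed word of length at most $d^2$, where $d$ is the dimension. The authors remark that this scheduler never reads a measurement outcome. We call a scheduler with this property \emph{blind}.

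Blind schedulers are thus optimal for the probability of reaching $B$. We ask how far this can be extended to the \emph{time} of reaching $B$. Let $n=\dim B^\perp$, and let $T$ be the expected time of the best scheduler. In a classical process, the worst case is a chain of $n$ links. Each is crossed with probability about $1/T$ per step, and a wrong action sends the system back to the start. A blind scheduler then needs time of order $T^n$.

A quantum link can be crossed by $T$ rotations through an angle of about $1/T$. Each rotation alone transfers a probability of only about $1/T^2$, which suggests that the exponent might double. This is what happens for bounded periods. Long blind words do better, because they can repeat a rotation many times. Repetition can be prevented by an extra dimension that hides the position of the system, and one extra dimension can protect the two links next to it. Three dimensions then cost a factor $T^4$. Our main result is that no construction does better.

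\medskip\noindent\textbf{\textit{Contribution of the paper}}: We consider invariant targets in qMDPs with no constraints on the order of actions and measurements. The constants in our bounds depend only on $n$. In particular, they do not depend on the number of actions, measurements or outcomes.
\begin{itemize}
\item The worst-case time of the best blind scheduler is $\Theta(T^{\lfloor(4n-1)/3\rfloor})$ for every $n\ge1$.
\item For $n\ge3$ and $L\ge L_0(n)$, we determine the order of the worst-case time of the best blind scheduler with period at most $L$. It is $T^{2n-1}/L^{n-1}$ up to $L=T^{2/3}$. The lower bound holds for all $L$. It shows that the scheduler returned by the algorithm of \cite{YY} can need time $\Omega(T^{2n-1})$.
\item For the rank-one qMDPs singled out in \cite{YY}, the worst case is $\Theta(T^n)$, and a bounded period suffices.
\end{itemize}

\medskip\noindent\textbf{\textit{Related work}}: The closest result is \cite[Theorem 3.6]{YY}. Fu, Jiang, Xu, Deng and Li \cite{Fu} later showed, for nondeterministic quantum programs, that a periodic scheduler of this kind can be synthesised in polynomial time. Both results are about reachability with probability $1$. A related model is due to Barry, Barry and Aaronson \cite{BBA}. In continuous time, switching laws that stabilise a subspace have been designed both without and with the measurement record \cite{ST,GT,LGT}. Combes, Wiseman and Scott \cite{CWS} showed, in a particular measurement model, that open-loop control can match the order of speed-up given by feedback. We know of no earlier tight worst-case comparison of reaching times for general qMDPs.

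Our examples use familiar ingredients. The classical chain is a probabilistic version of Moore's combination lock \cite{Moore}, and we regard its analysis as folklore. The suppression of small rotations by dephasing is the quantum Zeno effect \cite{MS}. Undoing a random unitary with the help of a measurement outcome is studied in \cite{GW}. The upper bounds use barycentric spanners \cite{AK}, Helly's theorem and the standard variance identity for martingales.

\medskip\noindent\textbf{\textit{Organisation of the paper}}: Section \ref{sec:def} contains the definitions and two examples. Section \ref{sec:main} states the results. The lower bounds are proved in Section \ref{sec:lower} and the upper bounds in Section \ref{sec:upper}. Section \ref{sec:concl} lists the remaining questions.

\section{Definitions and Examples}\label{sec:def}

\subsection{Quantum Markov Decision Processes}

A qMDP $\mathcal M=\langle\mathcal H,Act,\mathbf M\rangle$ consists of a finite-dimensional Hilbert space $\mathcal H$, a finite set $Act$ of trace-preserving super-operators and a finite set $\mathbf M$ of measurements. We call the elements of $\Sigma=Act\cup\mathbf M$ \emph{letters}. A letter $a$ is given by operators $A_{a,i}$ with $\sum_iA_{a,i}^\dag A_{a,i}=I$. The index $i$ is observed if $a$ is a measurement, and is hidden otherwise. A scheduler $\s$ chooses the next letter as a function of the previous letters and observed outcomes. We write $\rho(t,\s)$ for the state after $t$ steps from the initial state $\rho$, averaged over the outcomes.

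A subspace $B$ is \emph{invariant} if $A_{a,i}B\subseteq B$ for all $a$ and $i$. An \emph{instance of codimension $n$} is a qMDP together with an invariant subspace $B$ such that $W=B^\perp$ has dimension $n\ge1$. The instance is \emph{rank-one} if every $A_{a,i}$ has rank at most one. This is the class considered in \cite[Theorems 3.5 and 3.9]{YY}. It includes the classical MDPs with an absorbing target and with all actions enabled everywhere: a stochastic matrix $P$ becomes the measurement with operators $\sqrt{P(x,x')}\,\ket{x'}\bra{x}$.

Let $P_W$ be the projection onto $W$. By invariance, the $W$-block of the state evolves on its own, under the operators $K_{a,i}=P_WA_{a,i}P_W$. From now on $I$ is the identity on $W$. For a letter $a$ and a word $w=a_1\cdots a_t$, put
\[
\F_a(X)=\sum_iK_{a,i}XK_{a,i}^\dag,\qquad
\F_w=\F_{a_t}\circ\cdots\circ\F_{a_1},\qquad
E_w=I-\F_w^*(I),
\]
where $*$ denotes the dual map. The empty word gives the identity map. For a state $\rho$ on $W$, the probability of being in $B$ after $w$ is $\tr(E_w\rho)$. Moreover,
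\begin{equation}\label{eq:concat}
E_{uw}=E_u+\F_u^*(E_w)\ge E_u .
\end{equation}

We write $X\lesssim Y$ if $X\le CY$ for a constant $C>0$ that depends only on $n$. This applies to numbers and to positive operators. We write $X\asymp Y$ if also $Y\lesssim X$. A scalar or vector is $O(Y)$ if its norm is $\lesssim Y$.

\subsection{Reaching Time}

The probability of being in $B$ does not decrease with time. The mean of the corresponding distribution is
\[
\tau(\s,\rho)=\sum_{t\ge0}\tr\big(P_W\,\rho(t,\s)\big).
\]
Put $\tau(\s)=\sup_\rho\tau(\s,\rho)$. Only states on $W$ matter in this supremum, and $\tau(\s)\ge1$.

\begin{defi}
A \emph{blind} scheduler is an infinite word over $\Sigma$. For an instance and an integer $L\ge1$, the feedback time, the blind time and the time with period at most $L$ are
\[
\Tfb=\inf_{\s}\tau(\s),\qquad
\Tbl=\inf_{\s\in\Sigma^\omega}\tau(\s),\qquad
T_L=\min_{1\le|s|\le L}\tau(s^\omega).
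\]
\end{defi}

Clearly $\Tfb\le\Tbl\le T_L$.

\subsection{A Classical Lock}

\begin{exam}\label{ex:classical}
Let $N\ge2$. Take the classical MDP with states $1,\dots,n+1$, where $n+1$ is the absorbing target, and with letters $1,\dots,n$. Letter $j$ moves state $j$ to $j+1$ with probability $1/N$, and otherwise leaves it in place. It sends every other non-target state to $1$.

We regard the letters as rank-one measurements. After one step the state is known, so $\Tfb\le1+nN$.
\end{exam}

\subsection{A Quantum Lock}

\begin{exam}\label{ex:quantum}
Let $n\ge3$, $N\ge2$ and $0\le h\le(n-1)/3$ be integers. Put $k=n-1-h$ and $\vartheta=\pi/(2N)$, and note that $k\ge\max\{2,2h\}$.

Divide an orthonormal basis of $W$ into \emph{sites} $S_0,\dots,S_k$. The $h$ sites $S_k,S_{k-2},\dots,S_{k-2h+2}$ are \emph{double}: they have two elements. The other sites, which include $S_0=\{o\}$ and $S_1$, have one element. Let $B=\mathrm{span}\{\ket b\}$ and $S_{k+1}=\{b\}$. All letters are measurements, and each contains the operator $\ket b\bra b$. They are grouped into $k+1$ \emph{links}. Below, $x$ ranges over the basis of $W$.

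\textbf{Link $i$, for $1\le i\le k$.} There is one letter for each $u\in S_{i-1}$, $v\in S_i$ and $\sigma=\pm1$. Let $U$ be the rotation of the plane of $\ket u,\ket v$ with $U\ket u=\cos\vartheta\ket u+\sigma\sin\vartheta\ket v$. The letter has the operators
\[
\sqrt{\frac{1-1/N}{2|S_{i-1}||S_i|}}\;\big(\ket{u'}\bra u+\sigma'\ket{v'}\bra v\big)U
\qquad(u'\in S_{i-1},\ v'\in S_i,\ \sigma'=\pm1).
\]
It also has the \emph{resets} $N^{-1/2}\ket o\bra x$ for $x\in\{u,v\}$, and $\ket o\bra x$ for $x\notin\{u,v\}$.

\textbf{Link $k+1$.} There is one letter for each $u\in S_k$. Its operators are
\[
N^{-1/2}\ket b\bra u,\qquad
\sqrt{(1-1/N)/|S_k|}\;\ket{u'}\bra u\quad(u'\in S_k),\qquad
\ket o\bra x\quad(x\ne u).
\]
\end{exam}

Thus a letter of link $i\le k$ makes a small rotation, and then randomises the relative sign and the positions inside the two sites. The outcome tells the scheduler what was done. The smallest case with a double site is $n=4$, with sites of sizes $1,1,2$.

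\section{Statement of Main Results}\label{sec:main}

Throughout the paper $T\ge1$ is a real number, and
\[
m=\Big\lfloor\frac{n-1}3\Big\rfloor,\qquad\text{so that}\qquad n+m=\Big\lfloor\frac{4n-1}3\Big\rfloor .
\]

\subsection{Results for Blind Schedulers}

\begin{prob}
How large can $\Tbl$ be for an instance of codimension $n$ with $\Tfb\le T$?
\end{prob}

\begin{thm}\label{thm:blind}
Let $n\ge1$ and $T\ge1$.
\begin{enumerate}
\item Every instance of codimension $n$ with $\Tfb\le T$ has $\Tbl\lesssim T^{n+m}$.
\item Some instance of codimension $n$ has $\Tfb\le T$ and $\Tbl\gtrsim T^{n+m}$.
\end{enumerate}
\end{thm}

For $n=1,\dots,7$ the exponents are $1,2,3,5,6,7,9$. The additional factor $T^m$ does not occur in rank-one instances, and hence not in classical ones.

\begin{thm}\label{thm:rankone}
For every $n\ge1$ there is an integer $L_0=L_0(n)$ such that the following hold for all $T\ge1$.
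\begin{enumerate}
\item Every rank-one instance of codimension $n$ with $\Tfb\le T$ has $\Tbl\le T_{L_0}\lesssim T^n$.
\item Some classical instance of codimension $n$ has $\Tfb\le T$ and $\Tbl\gtrsim T^n$.
\end{enumerate}
\end{thm}

\subsection{Results for Periodic Schedulers}

\begin{prob}
How large can $T_L$ be for an instance of codimension $n$ with $\Tfb\le T$?
\end{prob}

Put $y=\max\{1,T/L\}$ and
\[
\Lambda(T,L)=\max_{0\le h\le m}T^{n+h}y^{\,n-1-3h}=
\begin{cases}
T^{2n-1}/L^{n-1}&\text{if }L\le T^{2/3},\\
T^{n+m}(T/L)^{n-1-3m}&\text{if }T^{2/3}\le L\le T,\\
T^{n+m}&\text{if }L\ge T.
\end{cases}
\]

\begin{thm}\label{thm:period}
Let $T\ge1$.
\begin{enumerate}
\item For every $n\ge1$ there is an integer $L_0$, depending only on $n$, with the following property. If $L\ge L_0$, then every instance of codimension $n$ with $\Tfb\le T$ has $T_L\lesssim\Lambda(T,L)$.
\item For all $n\ge3$ and $L\ge1$, some instance of codimension $n$ and dimension $n+1$ has $\Tfb\le T$ and $T_L\gtrsim\Lambda(T,L)$.
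\end{enumerate}
\end{thm}

Algorithm 1 of \cite{YY} returns a period of length at most $d^2$. By part 2, for $n\ge3$ its scheduler can need time $\gtrsim T^{2n-1}$. The same holds for every method that returns a blind periodic scheduler whose period is bounded in terms of the dimension.

\section{Lower Bounds}\label{sec:lower}

We may assume that $T$ exceeds any given constant depending on $n$. For smaller $T$, the classical instance that sends every state to the target in one step proves all three lower bounds.

We use the following observation twice. Suppose that, from some initial state, the probability of reaching $B$ within $t$ steps is at most $t\delta$ for all $t$. Then
\begin{equation}\label{eq:rate}
\tau(\s)\ge\sum_{t\ge0}\max\{0,1-t\delta\}\ge\frac1{2\delta}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:rankone}.2}

Fix an infinite word in Example \ref{ex:classical}, and start in state $1$. Consider a path that enters the target at time $t$. When it leaves state $1$ for the last time, the letter is $1$. At every later step the letter equals the current state, since otherwise the path would return to $1$. So the word and $t$ determine both the time of this last visit and the rest of the path.

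This part of the path contains $n$ jumps, each of probability $1/N$. Hence \eqref{eq:rate} applies with $\delta=N^{-n}$. Taking $N=\lfloor(T-1)/n\rfloor$ completes the proof. \qed

\subsection{Proofs of Theorems \ref{thm:blind}.2 and \ref{thm:period}.2}

\begin{lem}\label{lem:fast}
In Example \ref{ex:quantum} we have $\Tfb\lesssim N$.
\end{lem}

\begin{proof}
First apply a letter of link $k+1$. The state is then a known basis vector.

From a known $u\in S_{i-1}$ with $i\le k$, apply $N$ letters of link $i$ as follows. If no reset has occurred, the state after $t$ of them will be
\[
\cos(t\vartheta)\ket u+\sigma\sin(t\vartheta)\ket v
\]
for some known $u\in S_{i-1}$, $v\in S_i$ and $\sigma=\pm1$. Choose the letter $(u,v,\sigma)$. The outcome $(u',v',\sigma')$ gives a state of the same form with $t+1,u',v',\sigma\sigma'$. After $N$ steps the state is a known element of $S_i$, up to sign. After a reset, start again from $o$.

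An attempt to get to $S_k$ lasts at most $kN$ steps. It succeeds with probability at least $(1-1/N)^{kN}\ge4^{-k}$. In $S_k$, always apply the letter of link $k+1$ that names the current state. This reaches $B$ in expected time $N$. Hence $\Tfb\le1+4^kkN+N$.
\end{proof}

\begin{lem}\label{lem:slow}
In Example \ref{ex:quantum} we have $\Tbl\gtrsim N^{n+h}$ and $T_L\gtrsim N^{n+h}Y^{n-1-3h}$, where $Y=\max\{1,N/L\}$.
\end{lem}

\begin{proof}
Fix a word $a_0a_1\cdots$ with period at most $L$, where $a_t$ acts on the state at time $t$. We allow $L=\infty$ and $Y=1$, meaning that the word is arbitrary.

Start in $\ket o$. Averaging over $\sigma'$ keeps the state diagonal, so it is the distribution of a classical token. Whenever the token enters or stays in a site, its position in that site is drawn afresh and uniformly. Hence the site of the token is a time-inhomogeneous Markov chain. Until it reaches $b$, this chain has the following properties.
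\begin{enumerate}
\item[(i)] A letter of link $i$ sends a token outside $S_{i-1}\cup S_i$ to $S_0$. Its only other changes of site are resets and moves between $S_{i-1}$ and $S_i$. Such a move has probability $O(N^{-2})$ if $i\le k$, and at most $1/N$ if $i=k+1$.
\item[(ii)] A letter of a link $i\le k$ sends the token to $S_0$ with probability at least $1/N$.
\item[(iii)] Every letter sends a token in a double site to $S_0$ with probability at least $1/2$.
\end{enumerate}

Suppose that the token moves from $S_0$ to $S_1$, arriving at time $t_1$. For $2\le i\le k$, let $t_i$ be the first time $t\ge t_{i-1}$ at which $a_t$ belongs to link $i+1$. These times depend only on $t_1$ and the word.

If the token goes on to $b$ without returning to $S_0$, then every $t_i$ is finite, and the token is in $S_i$ at time $t_i$. This follows by induction from (i). Starting from $S_{i-1}$ at time $t_{i-1}$, the token cannot be beyond $S_i$ at time $t_i$. If it is in an earlier site, then $a_{t_i}$ sends it to $S_0$.

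Assume therefore that all $t_i$ are finite, so that $t_i-t_{i-1}\le L$. For $2\le i\le k$, let $\pi_i$ be the probability of going from $S_{i-1}$ at time $t_{i-1}$ to $S_i$ at time $t_i$ while avoiding $S_0$. Let $\pi_{k+1}$ be the probability of going from $S_k$ at time $t_k$ to $b$ while avoiding $S_0$. We have four estimates.
\begin{itemize}
\item Suppose that $S_{i-1}$ is double. By (iii), the expected number of steps spent there before returning to $S_0$ is at most $2$. So $\pi_i\lesssim N^{-2}$ if $i\le k$, and $\pi_{k+1}\lesssim N^{-1}$ if $i=k+1$.
\item Suppose that $S_i$ is double. For some $l\ge0$, the token must arrive there from $S_{i-1}$ at time $t_i-l$ and then stay for $l$ steps. So $\pi_i\lesssim N^{-2}\sum_l2^{-l}\lesssim N^{-2}$.
\item Let $2\le i\le k$ be arbitrary. By (ii), the expected number of letters of link $i$ applied between $t_{i-1}$ and $t_i$ before a return to $S_0$ is at most $\min\{N,L\}$. So $\pi_i\lesssim1/(NY)$.
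\item We always have $\pi_{k+1}\lesssim1/Y$. This is trivial for $L=\infty$. Otherwise, link $1$ occurs among any $L$ consecutive letters, because the token has left $S_0$. Since $k\ge2$, the token must move from $S_k$ to $S_{k-1}$ or to $b$ within $L$ steps. This has probability $O(L/N)$.
\end{itemize}

Now sum over the possible times $t_1$ of the last departure from $S_0$. A departure at a given time has probability $O(N^{-2})$. So \eqref{eq:rate} applies with $\delta\lesssim N^{-2}\sup_{t_1}\pi_2\cdots\pi_{k+1}$.

If $h=0$, this gives $\delta\lesssim N^{-2}(NY)^{-(n-2)}Y^{-1}$. If $h\ge1$, then $S_k$ is double. Exactly $2h-1$ of the links $2,\dots,k$ touch a double site, and $n-1-3h$ do not. So
\[
\delta\lesssim N^{-2}\cdot N^{-2(2h-1)}\cdot(NY)^{-(n-1-3h)}\cdot N^{-1}.
\]
In both cases $1/\delta\gtrsim N^{n+h}Y^{n-1-3h}$.
\end{proof}

By Lemma \ref{lem:fast} we can choose $N\asymp T$ with $\Tfb\le T$. Then $Y\asymp y$. Lemma \ref{lem:slow}, with the best $h$, gives Theorem \ref{thm:period}.2. With $h=m$ it gives Theorem \ref{thm:blind}.2 for $n\ge3$. For $n\le2$ we have $m=0$, and Theorem \ref{thm:rankone}.2 applies. \qed

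\medskip
The initial state in these proofs does not depend on the word. Therefore choosing the word at random does not help.

\section{Upper Bounds}\label{sec:upper}

We shall show that every instance behaves like a lock. For a given initial state, we order a basis of $W$ by how much probability blind words can put on each vector. We then bound the flow that an arbitrary scheduler can create between consecutive basis vectors. Each bound involves only the neighbouring flows, and a counting argument gives the exponent.

\subsection{Two Lemmas on Words}

Every finite subset $X$ of a real vector space has a \emph{barycentric spanner} \cite{AK}. This is a basis of its span, chosen from $X$, in which every element of $X$ has coordinates in $[-1,1]$. A basis of maximal volume has this property, by Cramer's rule.

We identify $\F_w$ with its real matrix in a fixed orthonormal basis of the Hermitian operators on $W$. Its entries are $O(1)$.

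\begin{lem}\label{lem:growth}
There is an integer $D=D(n)$ with the following property. Let $f$ be a real polynomial of degree at most $n$ with $f(\F_w)\ge0$ for all words $w$, and put $f^*(L)=\max_{|w|\le L}f(\F_w)$. Then $f^*(2L)\lesssim f^*(L)$ for all $L\ge D$.
\end{lem}

\begin{proof}
Let $Z_w=\bigoplus_{i=0}^n\F_w^{\otimes i}$, and let $D$ be the size of this matrix. Then $Z_{uw}=Z_wZ_u$, and $f(\F_w)=g(Z_w)$ for a linear functional $g$.

Put $l=\lfloor L/D\rfloor$, so that $2L\le4Dl$. Take a barycentric spanner $Z_{w_1},\dots,Z_{w_k}$ of $\{Z_w:|w|\le l\}$, where $k\le D^2$, and let $Z$ be its sum. A word $w$ of length at most $2L$ is a concatenation of $4D$ words of length at most $l$, some possibly empty. Hence $Z_w$ is a combination, with coefficients in $[-1,1]$, of the products in the expansion of $Z^{4D}$. As $g$ is non-negative on these products, $f^*(2L)\le g(Z^{4D})$.

The entries of $Z$ are $O(1)$. By the Cayley--Hamilton theorem, $Z^{4D}=\sum_{t<D}c_tZ^t$ with $c_t=O(1)$. Finally, $0\le g(Z^t)\le k^tf^*(L)$ for $t<D$.
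\end{proof}

The next lemma is a quantitative form of the dimension argument in the proof of \cite[Theorem 3.6]{YY}.

\begin{lem}\label{lem:oneword}
Let $L\ge D$ and $0<q\le1$. Suppose that for every state $\rho$ on $W$ there is a word $w$ with $|w|\le L$ and $\tr(E_w\rho)\ge q$. Then some word $s$ with $|s|\le(n+1)L$ satisfies $E_s\gtrsim qI$ and $\tau(s^\omega)\lesssim L/q$.
\end{lem}

\begin{proof}
Choose $u$ with $|u|\le L$ to maximise $\det(E_u+qI)$, and put $A=E_u+qI$. Let $s$ be a word with prefix $u$ and length at most $(n+1)L$. Then $E_s+qI\ge A$ by \eqref{eq:concat}. Also $\det(E_s+qI)\lesssim\det A$, by a bounded number of applications of Lemma \ref{lem:growth}. So the eigenvalues of $A^{-1/2}(E_s+qI)A^{-1/2}$ are at least $1$ and have bounded product. It follows that
\[
\tilde E_s:=A^{-1/2}E_sA^{-1/2}\le CI\qquad\text{with }C=C(n).
\]

Let $x$ be a unit vector and $\psi=A^{-1/2}x$. Apply the hypothesis to $\F_s(\ket\psi\bra\psi)$, normalised if it is non-zero. By \eqref{eq:concat} we get a word $w$ with $|w|\le L$ and $\bra\psi E_{sw}\ket\psi\ge q\|\psi\|^2$. We also have $E_{sw}\ge E_u$. Averaging these two bounds gives $\bra x\tilde E_{sw}\ket x\ge1/2$.

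We now build words $s_0=u,s_1,\dots,s_n$ with $|s_i|\le(i+1)L$ and $\tilde E_{s_i}\ge c_iQ_i$. Here $Q_i$ is a projection of rank $i$, and $c_i>0$ depends only on $n$. Given $s_i$, take a unit vector $x$ with $Q_ix=0$, and put $s_{i+1}=s_iw$ with $w$ as above. If $v=v'+\alpha x$ is a unit vector with $v'$ in the range of $Q_i$, then
\[
\|\tilde E_{s_{i+1}}^{1/2}v\|\ge\max\big\{\sqrt{c_i}\,\|v'\|,\ |\alpha|/\sqrt2-\sqrt C\,\|v'\|\big\}\gtrsim1 .
\]
By the min-max principle, $\tilde E_{s_{i+1}}$ has $i+1$ eigenvalues that are $\gtrsim1$. This gives $Q_{i+1}$ and $c_{i+1}$.

For $s=s_n$ we obtain $E_s\ge c_nA\ge c_nqI$. Therefore $\tau(s^\omega)\le|s|\sum_{i\ge0}(1-c_nq)^i\lesssim L/q$.
\end{proof}

\subsection{Levels}\label{sec:levels}

In this subsection and the next, fix an instance with $\Tfb\le T$, a state $\rho$ on $W$ and an integer \emph{scale} $L\ge D$. Put
\[
p_L=\max_{|w|\le L}\tr(E_w\rho).
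\]
We have $p_L>0$. Otherwise Lemma \ref{lem:growth} would give $\tr(E_w\rho)=0$ for all $w$. The unnormalised $W$-block after any history with letters $w$ is at most $\F_w(\rho)$. So no scheduler could leave $W$, contrary to $\Tfb\le T$.

Let $R_L$ be $p_LI$ plus the sum of a barycentric spanner of $\{\F_w(\rho):|w|\le L\}$. Then $\F_w(\rho)\le R_L$ for $|w|\le L$, and for unit vectors $v$,
\[
\bra vR_L\ket v\asymp p_L+\max_{|w|\le L}\bra v\F_w(\rho)\ket v .
\]
Lemma \ref{lem:growth} gives $p_{2L}\asymp p_L$ and $R_{2L}\asymp R_L$. Hence, for $|w|\le L$,
\begin{equation}\label{eq:envelope}
\F_w(R_L)\le np_LI+n^2R_{2L}\lesssim R_L,\qquad
\tr(E_wR_L)\le np_L+n^2p_{2L}\lesssim p_L .
\end{equation}

Let $\ket1,\dots,\ket n$ be an orthonormal eigenbasis of $R_L$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. We call the indices \emph{levels}. Put $\lambda_{n+1}=p_L$ and $r_j=r_j(L)=\lambda_{j+1}/\lambda_j\in(0,1]$ for $1\le j\le n$. Since $\lambda_1\asymp1$ and $R_{2L}\asymp R_L$, we have
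\begin{equation}\label{eq:ratios}
p_L\asymp r_1\cdots r_n,\qquad r_j(2L)\asymp r_j(L).
\end{equation}
Put $\epsilon_j=\sqrt{r_j}$ for $1\le j\le n-1$, and $\epsilon_0=\epsilon_n=0$.

Let $\G$ be a convex combination of maps $\F_w$ with $|w|\le L$. Stack its Kraus operators into a contraction $V:W\to W\otimes\mathcal K$, and write
\[
V\ket i=\sum_l\ket l\otimes v_{li},\qquad\gamma_i(\G)=1-\|v_{ii}\|^2 .
\]
Operators on $W$ act on the first factor of $W\otimes\mathcal K$, so that $\G^*(H)=V^\dag HV$. Inner products are conjugate-linear in the first argument. We have $\|v_{li}\|^2=\bra l\G(\ket i\bra i)\ket l$, so $\gamma_i(\G)$ is the probability of leaving level $i$. From $\ket i\bra i\le R_L/\lambda_i$ and \eqref{eq:envelope} we get
\begin{equation}\label{eq:upward}
\|v_{li}\|^2\lesssim\min\{1,\lambda_l/\lambda_i\},\qquad
1-\tr\G(\ket i\bra i)\lesssim\lambda_{n+1}/\lambda_i .
\end{equation}
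In words, an amplitude pays a factor $\epsilon_j$ for crossing from the levels $\le j$ to the levels $>j$.

Amplitudes can add coherently, so the next lemma is not just a union bound.

\begin{lem}\label{lem:stay}
Let $\G$ be a convex combination of maps $\F_w$ with $|w|\le1$. For all levels $i$ and all $t\le L$,
\[
\gamma_i(\G^t)\lesssim t\,\big(\gamma_i(\G)+\epsilon_{i-1}^2+\epsilon_i^2\big).
\]
\end{lem}

\begin{proof}
We may assume $v_{ii}\ne0$. Let $K=(I\otimes\bra{v_{ii}})V/\|v_{ii}\|$. This is a contraction with $KXK^\dag\le\G(X)$ for $X\ge0$. Hence $K^tX(K^t)^\dag\le\G^t(X)$, and \eqref{eq:upward} gives $|(K^t)_{lk}|^2\lesssim\lambda_l/\lambda_k$ for $t\le L$.

Put $\delta_t=|1-(K^t)_{ii}|$ and $\epsilon=\epsilon_{i-1}+\epsilon_i$. Then $\delta_1\le\gamma_i(\G)$ and $\gamma_i(\G^t)\le2\delta_t$. Since $K^t$ is a contraction, the off-diagonal entries in its $i$th row and column have modulus at most $\sqrt{2\delta_t}$.

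For $t+u\le L$, expand $(K^{t+u})_{ii}=\sum_k(K^t)_{ik}(K^u)_{ki}$. In each term with $k\ne i$, one factor is $O(\epsilon)$ and the other is $O(\sqrt{\delta_t+\delta_u})$. Therefore $\delta_{t+u}\le\delta_t+\delta_u+O(\epsilon\sqrt{\delta_t+\delta_u})$, and so
\[
\sqrt{\delta_{t+u}}\le\sqrt{\delta_t+\delta_u}+O(\epsilon).
\]
Let $b_k$ be the maximum of $\sqrt{\delta_t}$ over $t\le\min\{2^k,L\}$. Then $b_{k+1}\le\sqrt2\,b_k+O(\epsilon)$. Summing a geometric series gives $b_k\lesssim2^{k/2}(\sqrt{\delta_1}+\epsilon)$, which proves the lemma.
\end{proof}

The following lemma is the central step. Roughly, it says that all letters which rarely lose the levels $j$ and $j+1$ nearly preserve one common, slightly tilted, splitting of these two levels. If they did not, a random blind word would climb too quickly.

\begin{lem}\label{lem:tilt}
Let $1\le j\le n-1$, $k=j+1$ and $\theta=\epsilon_{j-1}+\epsilon_j+\epsilon_{j+1}+L^{-1/2}$. For a letter $a$, with $v_{li}$ the vectors belonging to $\F_a$, put
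\[
\eta_a=\sqrt{\gamma_j(\F_a)+\gamma_k(\F_a)+\theta^2},\qquad
\kappa_a(z)=\langle v_{kk},v_{kj}\rangle+z\big(\langle v_{kk},v_{jj}\rangle-1\big).
\]
There is $z\in\mathbb C$ with $|z|\lesssim\epsilon_j$ such that $|\kappa_a(z)|\lesssim\epsilon_j\eta_a$ for all letters $a$.
\end{lem}

\begin{proof}
For fixed constants, the numbers $z$ that are admissible for one letter form a convex subset of the plane. By Helly's theorem, finitely many such sets have a common point if any three of them do. So it suffices to treat a set of at most three letters.

Give each of these letters the weight $\mu_a=\theta^2/(6\eta_a^2)$. Give the identity map $\F_0$ the remaining weight $\mu_0\ge1/2$. Let $\G=\sum_b\mu_b\F_b$, where $b$ runs over these letters and $0$. Let $V_b$ be the contraction belonging to $\F_b$, with $V_0=I$.

We have $\gamma_j(\G)+\gamma_k(\G)\le\theta^2$. By Lemma \ref{lem:stay} there is $c=c(n)\in(0,1]$ such that $N=\lfloor c/\theta^2\rfloor\le L$ satisfies
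\begin{equation}\label{eq:half}
\gamma_j(\G^t)\le\tfrac12,\qquad\gamma_k(\G^t)\le\tfrac12\qquad(t\le N).
\end{equation}
If $N=0$, then $\theta\gtrsim1$, and $z=0$ works by \eqref{eq:upward}. So assume $N\ge1$, which gives $N\asymp\theta^{-2}$.

\emph{Step 1: an observable that nearly commutes with the letters.}
For $0\le t\le N$, put $\rho_t=\G^t(\ket j\bra j)$ and $H_t=(\G^*)^{N-t}(\ket k\bra k)$. Telescoping gives
\[
\sum_{t<N}\tr\Big(\rho_t\big(\G^*(H_{t+1}^2)-H_t^2\big)\Big)
=\tr(\rho_NH_N^2)-\tr(\rho_0H_0^2)\le\bra k\rho_N\ket k\lesssim\epsilon_j^2 .
\]
Fix $t$ for which the summand is $\lesssim\epsilon_j^2\theta^2$. Put $H=H_{t+1}$, $H'=H_t=\G^*(H)$ and $\phi=\rho_t\ket j$. Then $0\le H\le I$ and $\ket\phi\bra\phi\le\rho_t^2\le\rho_t$. Moreover,
\begin{align*}
\sum_b\mu_b(HV_b-V_bH')^\dag(HV_b-V_bH')
&=\G^*(H^2)-2H'^2+H'\G^*(I)H'\\
&\le\G^*(H^2)-H'^2 .
\end{align*}
Hence $\mu_b\|(HV_b-V_bH')\phi\|^2\lesssim\epsilon_j^2\theta^2$ for every $b$. For $b=0$ this says $\|(H-H')\phi\|\lesssim\epsilon_j\theta$. For each of our letters $a$, writing $V=V_a$, it follows that
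\begin{equation}\label{eq:commute}
\|(HV-VH)\phi\|\lesssim\epsilon_j\eta_a .
\end{equation}

\emph{Step 2: one matrix element.}
We have $\|H\phi\|^2\le\tr(H\rho_t)=\bra k\rho_{N-1}\ket k\lesssim\epsilon_j^2$. Since $\eta_a\lesssim1$, \eqref{eq:commute} also gives $\|HV\phi\|\lesssim\epsilon_j$. Furthermore,
\[
V\ket k=\ket k\otimes v_{kk}+O(\eta_a),\qquad V^\dag V\ket k=\ket k-E_a\ket k=\ket k+O(\eta_a).
\]
The last step uses $\|E_a\ket k\|^2\le\bra kE_a\ket k\le\gamma_k(\F_a)$. Now take the inner product of $V\ket k$ with the vector in \eqref{eq:commute}. We obtain
\begin{equation}\label{eq:paths}
\sum_{l,i}H_{kl}\,\big(\langle v_{kk},v_{li}\rangle-\delta_{li}\big)\,\phi_i=O(\epsilon_j\eta_a),
\end{equation}
where $\delta_{li}$ is the Kronecker symbol.

\emph{Step 3: reading off $z$.}
By positivity, $|\phi_i|^2\le\bra i\rho_t\ket i$ and $|H_{kl}|^2\le H_{ll}$. So \eqref{eq:upward} gives
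\[
|\phi_i|^2\lesssim\min\{1,\lambda_i/\lambda_j\},\qquad|H_{kl}|^2\lesssim\min\{1,\lambda_k/\lambda_l\}.
\]
Thus a term of \eqref{eq:paths} is bounded, up to a constant, by the product of the factors paid for the upward crossings of the path $j\to i\to l\to k$.

Every such path pays $\epsilon_j$. A path that visits a level below $j$ also pays $\epsilon_{j-1}$. A path that visits a level above $k$ also pays $\epsilon_{j+1}$. The path with $(i,l)=(k,j)$ pays $\epsilon_j$ twice. All these terms are $O(\epsilon_j\theta)$. The term with $i=l=k$ equals $-H_{kk}\gamma_k(\F_a)\phi_k=O(\epsilon_j\eta_a)$.

The two remaining terms have $i=j$ and $l\in\{j,k\}$. Their sum is $H_{kk}\phi_j\,\kappa_a(z)$, where $z=H_{kj}/H_{kk}$. By \eqref{eq:half}, both $H_{kk}$ and $\phi_j$ are at least $1/2$. Hence $|z|\lesssim\epsilon_j$ and $|\kappa_a(z)|\lesssim\epsilon_j\eta_a$. This $z$ is the same for all our letters.
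\end{proof}

The step from level $n$ into $B$ is easier.

\begin{lem}\label{lem:leak}
For every letter $a$ we have $\bra nE_a\ket n\lesssim r_n\big(\gamma_n(\F_a)+\epsilon_{n-1}^2+1/L\big)$.
\end{lem}

\begin{proof}
Let $\eta^2$ be the expression in brackets, and let $\rho_t=\F_a^t(\ket n\bra n)$. By Lemma \ref{lem:stay} there is $c=c(n)\in(0,1]$ such that $\bra n\rho_t\ket n\ge1/2$ for $t\le N=\lfloor c/\eta^2\rfloor\le L$. If $N=0$, the claim follows from \eqref{eq:upward}.

Otherwise we use $\sum_{t<N}\tr(E_a\rho_t)=1-\tr\rho_N\lesssim r_n$. For some $t$, the vector $\phi=\rho_t\ket n$ therefore satisfies $\|E_a^{1/2}\phi\|^2\lesssim r_n\eta^2$. Here $\phi_n\ge1/2$, and $\|E_a^{1/2}\ket i\|^2\lesssim r_n\epsilon_{n-1}^2$ for $i<n$ by \eqref{eq:upward}. The triangle inequality completes the proof.
\end{proof}

\subsection{The Flow of a Scheduler}\label{sec:flow}

Choose a scheduler $\s$ with $\tau(\s,\rho)\le2T$. We follow it along pure states. Draw $\psi_0$ from the spectral decomposition of $\rho$. When the letter $a_t=a$ is applied to $\psi_t$, move to $K_{a,i}\psi_t/\|K_{a,i}\psi_t\|$ with probability $\|K_{a,i}\psi_t\|^2$. Stop with the remaining probability. The scheduler is told $i$ only if $a$ is a measurement. This process is still running at time $t$ with probability $\tr(P_W\rho(t,\s))$.

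For a bounded function $f(a,\psi)$, let $\Sum[f]$ be the expected sum of $f(a_t,\psi_t)$ over all steps of the process. For a Hermitian operator $H$, put $\Delta_H(a,\psi)=\bra\psi\F_a^*(H)-H\ket\psi$. This is the expected change of $H$ in one step, so telescoping gives the second of the relations
\begin{equation}\label{eq:flow}
\Sum[1]\le2T,\qquad\Sum[\Delta_H]=-\tr(H\rho).
\end{equation}

For $0\le j\le n$, let $P_j$ be the projection onto the levels $>j$. With $V$ the contraction belonging to $\F_a$, define $\beta_j(a,\psi)\ge0$ and $F_j$ by
\[
\beta_j^2=\|P_j\psi\|^2-\|P_jVP_j\psi\|^2,\qquad F_j=\Sum[\beta_j^2].
\]
Complete $V$ to the isometry $\tilde V=V\oplus E_a^{1/2}$, and regard the second summand as level $0$. Then $\beta_j$ is the norm of the part of $\tilde VP_j\psi$ in the levels $\le j$. In particular $\beta_0^2=-\Delta_I$ and $\beta_n=0$. So $F_0=1$ and $F_n=0$.

Recall that $y=\max\{1,T/L\}$, and put
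\begin{align*}
G_j&=F_j+Tr_j&&(1\le j\le n-1),\\
\Gamma_j&=\max\big(\{y\}\cup\{G_i:1\le i\le n-1,\ |i-j|\le1\}\big)&&(1\le j\le n).
\end{align*}

\begin{lem}\label{lem:cuts}
For $1\le j\le n-1$ we have $G_j\gtrsim1$ and $G_j^2\lesssim Tr_j\Gamma_j$. Moreover, $1\lesssim r_n\Gamma_n$.
\end{lem}

\begin{proof}
Let $1\le j\le n-1$, and write $\psi^+=P_j\psi$ and $\psi^-=\psi-\psi^+$. By \eqref{eq:upward},
\[
\beta_0\le\|E_a^{1/2}\psi^+\|+\|E_a^{1/2}\psi^-\|\le\beta_j+O(\epsilon_j).
\]
Squaring and applying $\Sum$ gives $1\lesssim G_j$.

For the second claim, write $V\psi=\sum_i\ket i\otimes(V\psi)_i$. For every level $i\ge1$,
\begin{equation}\label{eq:local}
(V\psi)_i=\psi_iv_{ii}+O(\epsilon_{i-1}+\beta_i),\qquad
|\psi_i|\sqrt{\gamma_i(\F_a)}\lesssim\beta_{i-1}+\beta_i+\epsilon_i .
\end{equation}
Here and below $\psi_i=\langle i|\psi\rangle$. The first estimate follows by splitting $\psi$ into the levels below, at and above $i$. In the second, the left side is the norm of the part of
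\[
\tilde V\psi_i\ket i=\tilde VP_{i-1}\psi-\tilde VP_i\psi
\]
outside level $i$. The part below level $i$ has norm at most $\beta_{i-1}+\beta_i$, and the part above it is $O(\epsilon_i)$.

Take $k,\theta,\eta_a,z$ from Lemma \ref{lem:tilt}, and put $\beta=\beta_{j-1}+\beta_j+\beta_{j+1}$. We have the identity
\begin{equation}\label{eq:drift}
\Delta_{P_j}=-\beta_j^2+\|P_jV\psi^-\|^2+2\re\langle P_jV\psi^+,P_jV\psi^-\rangle .
\end{equation}
Here $P_jV\psi^-=\psi_j\ket k\otimes v_{kj}+O(\epsilon_j\theta)$ and $v_{kj}=O(\epsilon_j)$. Also $(V\psi^+)_k=\psi_kv_{kk}+O(\beta_k)$. Therefore
\[
\Delta_{P_j}=-\beta_j^2+2\re\big(\bar\psi_k\psi_j\langle v_{kk},v_{kj}\rangle\big)+O(\epsilon_j(\theta+\beta)).
\]
Let $X=z\ket k\bra j+\bar z\ket j\bra k$. The first estimate in \eqref{eq:local} and $|z|\lesssim\epsilon_j$ give
\[
\Delta_X=2\re\Big(z\,\bar\psi_k\psi_j\big(\langle v_{kk},v_{jj}\rangle-1\big)\Big)+O(\epsilon_j(\theta+\beta)).
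\]
The two terms containing $\bar\psi_k\psi_j$ add up to $2\re(\bar\psi_k\psi_j\kappa_a(z))$. By Lemma \ref{lem:tilt} this is $O(\epsilon_j|\psi_j\psi_k|\eta_a)$. The second estimate in \eqref{eq:local} gives $|\psi_j\psi_k|\eta_a\lesssim\theta+\beta$. Hence
\[
\beta_j^2=-\Delta_{P_j+X}+O(\epsilon_j(\theta+\beta)).
\]

Since $\rho\le R_L$ and $\lambda_{j+1}\lesssim r_j$, we have $\tr(P_j\rho)=O(\epsilon_j^2)$ and $\tr(X\rho)=O(\epsilon_j^2)$. Apply $\Sum$, and use \eqref{eq:flow} and the Cauchy--Schwarz inequality:
\[
F_j\lesssim T\epsilon_j\theta+\epsilon_j\sqrt{T(F_{j-1}+F_j+F_{j+1})}\lesssim\sqrt{Tr_j\Gamma_j}.
\]
The last step uses $T\theta^2\lesssim\Gamma_j$, $F_0=1\le y$ and $F_n=0$. As $Tr_j\le\Gamma_j$, we also have $Tr_j\le\sqrt{Tr_j\Gamma_j}$. This proves the second claim.

Finally, $|\psi_n|^2\gamma_n(\F_a)=\beta_{n-1}^2$. By \eqref{eq:upward} and Lemma \ref{lem:leak},
\[
\beta_0^2\lesssim|\psi_n|^2\bra nE_a\ket n+r_n\epsilon_{n-1}^2\lesssim r_n\big(\beta_{n-1}^2+\epsilon_{n-1}^2+1/L\big).
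\]
Applying $\Sum$ gives $1\lesssim r_n\Gamma_n$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:blind}.1 and \ref{thm:period}.1}

\begin{prop}\label{prop:onestate}
Let $\Tfb\le T$ and $L\ge D$. For every state $\rho$ on $W$ there is a word $w$ with $1\le|w|\le L$ and $\tr(E_w\rho)\gtrsim|w|/\Lambda(T,L)$.
\end{prop}

\begin{proof}
Replace $L$ by the largest number of the form $2^iD$ that is at most $\min\{L,DT\}$. This changes $\Lambda=\Lambda(T,L)$ by a bounded factor, and it ensures $Ly\lesssim T$. It suffices to find a scale $l$ with $D\le l\le L$ and $l/p_l\lesssim\Lambda$.

We first work at scale $L$. By \eqref{eq:ratios} and Lemma \ref{lem:cuts},
\[
\frac1{p_L}\lesssim T^{n-1}\,\frac{\Gamma_1\cdots\Gamma_n}{G_1^2\cdots G_{n-1}^2}.
\]
For each $j\in\{1,\dots,n\}$ choose, if possible, one index $i$ with $|i-j|\le1$ and $\Gamma_j=G_i$. We say that $j$ \emph{points to} $i$. If there is no such index, then $\Gamma_j=y$.

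Call $i$ a \emph{hub} if all three of $i-1,i,i+1$ point to it, and let $h$ be the number of hubs. These triples are disjoint, so $3h\le n$, and at most $n-3h$ indices point nowhere. If $i$ is not a hub, then $G_i\gtrsim1$ occurs in the quotient with exponent at most $0$. If $i$ is a hub, then $G_i$ occurs with exponent $1$. In that case $\Gamma_i=G_i$, so Lemma \ref{lem:cuts} gives $G_i\lesssim Tr_i$. Thus
\begin{equation}\label{eq:hubs}
\frac1{p_L}\lesssim T^{n-1+h}\,y^{\,n-3h}\prod_{i\text{ a hub}}r_i .
\end{equation}
If $h\le m$, then $L/p_L\lesssim T^{n+h}y^{n-1-3h}\le\Lambda$, and we are done.

Otherwise $h=m+1$ and $n=3h$, so the hubs are exactly $2,5,\dots,n-1$. For each scale $l$, put
\[
\zeta(l)=\min\{r_2(l),r_5(l),\dots,r_{n-1}(l)\}.
\]
Now \eqref{eq:hubs} gives $L/p_L\lesssim T^{n+m}L\zeta(L)$. Since $T^{n+m}\le\Lambda$, we are done if $L\zeta(L)\le D$.

In the remaining case we shorten the scale. Let $l\le L$ be the smallest number of the form $2^iD$ with $l\zeta(l)>D$. As $\zeta\le1$, we have $l\ge2D$. By minimality and \eqref{eq:ratios}, $l\zeta(l)\lesssim1$.

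Take all quantities at scale $l$. Every $j\in\{1,\dots,n\}$ is within distance $1$ of some $i\in\{2,5,\dots,n-1\}$. For such $i$ we have $G_i\ge T\zeta(l)\ge T/l$ and $G_i\gtrsim1$. Hence deleting $y$ from the definition of $\Gamma_j$ changes $\Gamma_j$ by a bounded factor. Repeat the counting argument with the modified $\Gamma_j$. Every index now points somewhere. With $h'$ hubs we therefore get
\[
\frac1{p_l}\lesssim T^{n-1+h'}\prod_{i\text{ a hub}}r_i(l).
\]
If $h'\le m$, then $l/p_l\lesssim T^{n+m}$, because $l\lesssim T$. If $h'=m+1$, then $l/p_l\lesssim T^{n+m}\,l\zeta(l)\lesssim T^{n+m}$. In both cases $l/p_l\lesssim\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:period}.1]
Let $L_0=(2n+2)D$ and $L\ge L_0$. Put $l=\lfloor\min\{L/(2n+2),DT\}\rfloor$ and $\Lambda=\Lambda(T,L)$. Then $l\ge D$, $\Lambda(T,l)\asymp\Lambda$ and $l\lesssim T\le\Lambda$.

Start from any state on $W$. Apply Proposition \ref{prop:onestate}, with length bound $l$, repeatedly to the normalised part of the state that remains in $W$. Stop when the total length is at least $l$, or when nothing remains. This gives a word of length at most $2l$ that reaches $B$ with probability at least
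\[
q=1-e^{-cl/\Lambda}\asymp l/\Lambda,\qquad c=c(n)>0 .
\]
By Lemma \ref{lem:oneword} there is a word $s$ with $|s|\le2(n+1)l\le L$ and $\tau(s^\omega)\lesssim l/q\lesssim\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:blind}.1]
Take $L\ge\max\{L_0,T\}$ in Theorem \ref{thm:period}.1. Then $\Tbl\le T_L\lesssim T^{n+m}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rankone}.1}

Fix a state $\rho$ on $W$, and use Subsections \ref{sec:levels} and \ref{sec:flow} at scale $L=D$. We show that $r_j\gtrsim1/T$ for all $j$. For $j=n$, \eqref{eq:upward} gives $\beta_0^2\lesssim r_n$, and so $1=F_0\lesssim Tr_n$.

Let $j<n$, and put $\chi(\psi)=\|\psi^-\|\,\|\psi^+\|$, with $\psi^\pm$ as in the proof of Lemma \ref{lem:cuts}. By \eqref{eq:drift},
\[
\Delta_{P_j}=-\beta_j^2+O(r_j+\epsilon_j\chi).
\]
Applying $\Sum$ gives $G_j\lesssim Tr_j+\sqrt{Tr_j\,\Sum[\chi^2]}$.

Write $K_{a,i}=\ket{\varphi_i}\bra{u_i}$ with unit vectors $\varphi_i$. After $a$ is applied to $\psi$, the expected value of $\chi^2$ is
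\begin{align*}
\sum_i|\langle u_i,\psi\rangle|^2\chi(\varphi_i)^2
&\le2\sum_i|\langle u_i,\psi^-\rangle|^2\|\varphi_i^+\|^2+2\sum_i|\langle u_i,\psi^+\rangle|^2\|\varphi_i^-\|^2\\
&=2\|P_jV\psi^-\|^2+2\|(I-P_j)V\psi^+\|^2\lesssim r_j+\beta_j^2 .
\end{align*}
At time $0$, the expected value of $\chi^2$ is at most $\tr(P_j\rho)\lesssim r_j$. Hence $\Sum[\chi^2]\lesssim G_j$, and so $G_j\lesssim Tr_j+\sqrt{Tr_jG_j}$. It follows that $1\lesssim G_j\lesssim Tr_j$.

By \eqref{eq:ratios}, $p_D\gtrsim T^{-n}$ for every $\rho$. Lemma \ref{lem:oneword} now gives a word $s$ with $|s|\le(n+1)D$ and $\tau(s^\omega)\lesssim T^n$. \qed

\section{Conclusions}\label{sec:concl}

Measurement outcomes are not needed to reach an invariant subspace almost surely from all states. In fixed codimension $n$, ignoring them can raise the expected time from $T$ to order $T^{\lfloor(4n-1)/3\rfloor}$, and no further. The exponent falls to $n$ for rank-one instances. For $n\ge3$, it rises to $2n-1$ if the period is bounded by a sufficiently large constant.

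Several questions remain. We have not optimised the dependence of the constants and of $L_0$ on $n$, and our proofs make them very large. The upper bounds show that good words exist, but they give no efficient way of finding them. The examples use a number of measurements proportional to $n$, and we do not know the exponent when there are only two letters. Finally, for $n=2$ we have determined the order of the worst-case blind time but not its dependence on the period.

\end{document}
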